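# Finite forecasts and parametric resonance in transient frequency regulation of lossless, fully actuated power networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a finite forecast suffices to keep a power network safe with an effort comparable to that of an operator who knows the entire future. We consider the nonlinear swing equations of a lossless network with inertia and an unsaturated actuator at every bus. Frequencies and line angles have hard limits, injections are bounded, forecasts are exact, and effort is quadratic. We prove that, for every bound on the injections, some finite horizon achieves a bounded effort ratio if and only if the safe motions are free of parametric resonance, in the sense of uniform exponential stability. In that case convex programs suffice. Otherwise, every deterministic finite-horizon controller can be forced to spend infinite effort while the optimal effort is arbitrarily small. For the limits $|\omega_i|\le\omega_{\max}$ and $|\lambda_e|\le\gamma$, there is no resonance if every damping-to-inertia ratio exceeds $\omega_{\max}\tan\gamma$. Multi-step model predictive control with horizon $H$, solved to global optimality, is then within a factor $1+O(1/H)$ of the optimum. If every ratio is below $\frac2\pi\omega_{\max}\tan\gamma$, every radial network with sufficiently stiff lines is resonant.

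**Keywords:** Transient frequency, model predictive control, competitive ratio, parametric resonance, incremental stability.

## 1 Introduction

A controller that sees a disturbance coming can act early and gently. This is the main reason to use forecasts in transient frequency regulation, and it suggests that a long enough horizon recovers almost all the benefit of knowing the future. We show that, for the nonlinear swing equations, this expectation is correct in one range of physical parameters and fails by an infinite factor in another.

*Literature review:* Zhang and Cortés (2019) design a distributed controller that keeps bus frequencies within safe limits. To reduce its effort, Zhang and Cortés (2021) introduce model predictive control (MPC), convexified around a reference trajectory. They prove safety, prove stability for constant injections, and leave the loss of optimality open. Later designs use learning (Yuan et al., 2024) and decentralized safety filters (Ajeyemi and Dall'Anese, 2026).

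Multiplicative comparisons with a clairvoyant controller are known for unconstrained linear systems whose cost penalizes the state (Lin et al., 2021; Goel and Hassibi, 2023). For constrained nonlinear systems, Lin et al. (2022) obtain additive regret bounds under regularity assumptions near the optimal trajectory. At a fixed horizon, these grow with the duration of operation. Economic MPC provides additive bounds under turnpike or dissipativity assumptions (Müller and Grüne, 2016; Grüne and Pirkelmann, 2020). Such bounds do not control the effort ratio in a safety problem, where the optimal effort can be arbitrarily small.

Parametric resonance in power systems was studied by Tamura and Yorino (1987) and Kakimoto et al. (2004), and Desai et al. (2026) compute loadability limits under periodic loads. These works concern stability rather than the value of forecasts. Conditions comparing damping with the relative rate of change of stiffness are classical for a scalar linear oscillator (Ignatyev, 1997). Energy functions with cross terms are used for network equilibria by Weitenberg et al. (2018). We combine these last two ideas along arbitrary safe motions.

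*Statement of contribution:* We consider lossless networks with positive inertia and unrestricted actuation at every bus, bounded injections, and deterministic centralized controllers with exact forecasts. Our main result, Theorem 4.3, is a necessary and sufficient condition for a finite horizon to achieve a bounded effort ratio for every injection bound. The condition is uniform exponential stability of the safe motions, for each bound on the rate of change of frequency. When it holds, a controller that solves only convex problems achieves a bounded ratio for the nonlinear network. When it fails, no finite horizon does.

We then make the condition explicit. A damping test that can be checked bus by bus and line by line implies incremental stability under arbitrary time-varying injections. Under this test, globally solved multi-step MPC without terminal conditions has ratio $1+O(1/H)$, with a network-dependent constant (Theorem 5.2). The constant in the test is optimal when asymmetric limits are allowed. For symmetric limits, equal damping-to-inertia ratios and sufficiently stiff lines, it is tight within a factor $\pi/2$ on every radial network. A cruder resonance condition holds on every graph (Theorem 5.5).

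## 2 Problem statement

We first describe the model and the requirements on a controller.[^1] Consider a connected graph with $n\ge2$ buses, $m$ lines and incidence matrix $D\in\mathbb R^{m\times n}$. The diagonal matrices $M$, $E$ and $Y$ contain the inertias $M_i$, the damping coefficients $E_i>0$ and the susceptances $b_e>0$. The state $x=(\lambda,\omega)$ consists of the line angles and the frequency deviations in rad/s. It belongs to $\mathcal X\triangleq\operatorname{range}(D)\times\mathbb R^n$ and obeys

$$\dot\lambda=D\omega,\qquad M\dot\omega=-E\omega-D^TY\sin\lambda+p+u,\tag{1}$$

where $p$ is the power injection and $u$ is the control input. The safe set is

$$\mathcal K\triangleq\{x\in\mathcal X\mid \underline\omega\le\omega\le\bar\omega,\ \ \underline\lambda\le\lambda\le\bar\lambda\},$$

with $\underline\omega_i<0<\bar\omega_i$ and $-\pi/2<\underline\lambda_e<0<\bar\lambda_e<\pi/2$. The angle limits express synchronism under time-varying injections. The limits are *uniform* if they read $|\omega_i|\le\omega_{\max}$ and $|\lambda_e|\le\gamma$.

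[^1]: We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_I$ for the $L^2$ norm on an interval $I$, and $\|x\|_{1,I}^2=\|x\|_I^2+\|\dot x\|_I^2$. We omit $I$ when it is the whole domain. The pseudoinverse of $D$ is $D^\dagger$, and interiors are relative to $\mathcal X$. The components of a state trajectory $y$ are $\lambda_y,\omega_y$. Positive constants $C,c$ may change from line to line. They may depend on the network, the limits, the cost weights, $x_0$, and the bounds $P$ and $R$ once these are fixed. Dependence on the horizon or on the length of a variable time interval is shown by a subscript.

**Assumption 2.1** *(Inertia, actuation and injections).* Every $M_i$ is positive and $u(t)\in\mathbb R^n$ is unrestricted. The injection is measurable with $|p(t)|\le P$. The initial state $x_0\in\operatorname{int}\mathcal K$ is fixed.

A *motion* is a locally absolutely continuous $\mathcal X$-valued function with locally square-integrable derivative and $\dot\lambda=D\omega$. It is *safe* if it takes values in $\mathcal K$. Every motion solves (1) with the input $u_x=\mathcal N(x)-p$, where

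$$\mathcal N(x)\triangleq M\dot\omega+E\omega+D^TY\sin\lambda .$$

A *free response* is a motion with $u_x=0$. Any two motions satisfy, almost everywhere,

$$|\mathcal N(x)-\mathcal N(y)|\le C(|x-y|+|\dot x-\dot y|),\qquad |\dot x-\dot y|\le C(|x-y|+|\mathcal N(x)-\mathcal N(y)|).\tag{2}$$

Given weights $c_i>0$, the effort of a motion on $I$ is $J_I(x)\triangleq\int_I\sum_ic_iu_{x,i}^2\,dt$, and $J\triangleq J_{[0,\infty)}$. The clairvoyant effort $J^*(p)$ is the infimum of $J(y)$ over safe motions $y$ starting at $x_0$.

A *controller with horizon $H$* is a map from injections bounded by $P$ to locally square-integrable inputs that meets the first two requirements below. It is *competitive* if it also meets the third.

*Safety requirement:* The closed-loop motion $x$ is safe.

*Information requirement:* For every $t$, the input on $[0,t]$ depends only on the injection on $[0,t+H]$.

*Performance requirement:* There is a finite $\Gamma$, called a competitive ratio, with $J(x)\le\Gamma J^*(p)$ for every injection bounded by $P$.

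We say that the network *defeats finite forecasts* if there is a $P$ with the following property. For every $H$, every controller with horizon $H$ and every $\eta>0$, some injection bounded by $P$ gives

$$J^*(p)\le\eta\qquad\text{and}\qquad J(x)=\infty .$$

It does so *strongly* if this remains true under a weaker safety requirement: the controller may ignore the angle limits, and its frequency limits are multiplied by $1+\delta$, for some $\delta>0$ independent of $H$. The benchmark $J^*$ still refers to $\mathcal K$.

The deciding property concerns the variational equation along a motion $(\lambda,\omega)$,

$$\dot\xi=D\nu,\qquad M\dot\nu=-E\nu-D^TY\operatorname{diag}(\cos\lambda(t))\,\xi,\tag{3}$$

which we abbreviate as $\dot z=A(\lambda(t))z$, with $z=(\xi,\nu)\in\mathcal X$.

**Definition 2.2** *(Nonresonance).* The network, with its limits, is *nonresonant* if for every $R>0$ there are $C_R,\mu_R>0$ such that
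$$|z(t)|\le C_Re^{-\mu_R(t-s)}|z(s)|$$
for every safe motion on an interval $[s,t]$ with $|\dot\omega|\le R$ and every solution $z$ of (3) along it. Otherwise it is *resonant*.

Each frozen matrix $A(\lambda)$ with safe angles is stable. Resonance can therefore only come from the modulation of the line stiffnesses $b_e\cos\lambda_e(t)$.

## 3 Open-loop constructions

This section develops three tools. The first joins two safe motions, the second compares a safe motion with a free response, and the third forces any safe controller close to a prescribed state.

### 3.1 Joining safe motions

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$. For a smooth scalar function $\beta$ and a motion $x$, let

$$\beta\star x\triangleq(\beta\lambda,\ \beta\omega+\dot\beta D^\dagger\lambda).$$

This is a motion because $DD^\dagger\lambda=\lambda$. Choose $T_0\ge1$ so large that $\chi(t/T_0)\star(\lambda,0)$ and $(1-\chi(t/T_0))\star(\lambda,0)$ are safe for every constant state $(\lambda,0)\in\mathcal K$. We call these motions *slides*. The time

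$$\ell\triangleq2T_0+3$$

depends only on the graph and the limits. Since $x_0$ is interior, reducing its frequencies quickly to zero and then sliding gives a safe motion from $x_0$ to $0$ with bounded derivative.

**Lemma 3.1** *(Connection with the origin).* To each motion $x$ on $[s,s+1]$ one can assign motions $x^-$ from $x(s)$ to $0$ and $x^+$ from $0$ to $x(s+1)$, both of duration $T_0+1$. The assignments are linear and preserve safety. They satisfy $\|x^\pm\|_1\le C\|x\|_1$ and $\operatorname{ess\,sup}|\dot x^\pm|\le C\operatorname{ess\,sup}(|x|+|\dot x|)$.

*Proof.* Take $s=0$. For $x^-$, let $\psi(t)=t-t^2/2$, follow $(\lambda\circ\psi,\ \dot\psi\,\omega\circ\psi)$ on $[0,1]$, and then slide to $0$. For $x^+$, slide from $0$ to $(\lambda(1/2),0)$ and then use the same formula with $\psi(t)=(1+t^2)/2$. Safety is preserved because $0\le\dot\psi\le1$. The derivative of the new frequency is $\ddot\psi\,\omega\circ\psi+\dot\psi^2\,\dot\omega\circ\psi$. The bounds follow, using $\dot\psi^4\le\dot\psi$ and a change of variables for the first one. ∎

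The next estimate has no additive constant and needs no safety margin. Its proof repairs a small constraint violation by mixing with a motion that has slack, as in Robinson's (1975) error bound.

**Lemma 3.2** *(Splicing).* Let $x^1,x^2$ be safe motions on $I=[s,s+\ell]$. There is a safe motion $x$ on $I$ with $x(s)=x^1(s)$, $x(s+\ell)=x^2(s+\ell)$ and

$$J_I(x)\le C\,\mathcal E_I(x^1,x^2),\qquad \mathcal E_I(x^1,x^2)\triangleq J_I(x^1)+J_I(x^2)+\|x^1-x^2\|_I^2 .$$

*Proof.* Write $\mathcal E=\mathcal E_I(x^1,x^2)$, $z=x^2-x^1$ and $d=\max_I|z|$. By (2), $d^2\le C\|z\|_1^2\le C\mathcal E$.

Use Lemma 3.1 on the first unit interval of $x^1$ and the last unit interval of $x^2$. This gives a safe motion $y$ on $I$ that starts at $x^1(s)$, equals $0$ on the middle unit interval $I'$, and ends at $x^2(s+\ell)$. Since $p$ and $\mathcal K$ are bounded, (1) gives $\|y-x^1\|_1^2\le C(1+\mathcal E)$.

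Let $\beta$ be the translate of $\chi$ that rises on $I'$. By convexity, $x^1+\beta\star z$ is within distance $C_1d$ of $\mathcal K$ on $I'$, for a constant $C_1$. Outside $I'$ it equals $x^1$ or $x^2$. Let $\mathcal K$ contain the ball of radius $r_0$ about $0$ in $\mathcal X$, and set

$$\eta=\min\{1,C_1d/r_0\},\qquad x=(1-\eta)(x^1+\beta\star z)+\eta y .$$

This motion has the required endpoints. Outside $I'$ it is a convex combination of safe states. On $I'$ it is within distance $(1-\eta)C_1d\le\eta r_0$ of $(1-\eta)\mathcal K$, and hence belongs to $\mathcal K$. Finally,

$$\|x-x^1\|_1^2\le C\|z\|_1^2+C\eta^2(1+\mathcal E)\le C\mathcal E,$$

because $\eta^2\le\min\{1,C\mathcal E\}$. The first inequality in (2) completes the proof. ∎

### 3.2 Free responses as reference trajectories

In a nonresonant network, an inexpensive safe motion stays close to a free response, however long it lasts.

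**Lemma 3.3** *(Shadowing).* Let the network be nonresonant and fix $P$. There are $\varepsilon,C>0$ with the following property. If $y$ is a safe motion with $\|u_y\|_{[s,t+1]}\le\varepsilon$ and $r$ is a free response with $|y(s)-r(s)|\le\varepsilon$, then

$$\|y-r\|_{1,[s,t]}\le C\big(|y(s)-r(s)|+\|u_y\|_{[s,t]}\big).$$

*Proof.* By (1), $|\dot\omega_y|\le C_1(1+|u_y|)$ for a constant $C_1$. Set $R=2C_1$. For $w\in(0,1]$, the average $\tilde y(\tau)=w^{-1}\int_\tau^{\tau+w}y$ is a safe motion on $[s,t]$ with $|\lambda_{\tilde y}-\lambda_y|\le Cw$. If $\varepsilon\le\sqrt w$, the Cauchy–Schwarz inequality gives $|\dot\omega_{\tilde y}|\le R$.

The difference $z=y-r$ satisfies

$$|\dot z-A(\lambda_{\tilde y})z|\le C_2\big((w+|z|)|z|+|u_y|\big),$$

with $C_2$ independent of $w$. Fix $w$ such that $2wC_2C_R\le\mu_R/2$. As long as $|z|\le w$, variation of constants and Grönwall's inequality give

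$$|z(\tau)|\le C_Re^{-\mu_R(\tau-s)/2}|z(s)|+C_RC_2\int_s^\tau e^{-\mu_R(\tau-\sigma)/2}|u_y(\sigma)|\,d\sigma .$$

The right-hand side is at most $C\varepsilon$. For small $\varepsilon$ it is less than $w$, so the estimate holds on all of $[s,t]$. Young's convolution inequality bounds $\|z\|_{[s,t]}$, and (2) bounds $\|\dot z\|_{[s,t]}$. ∎

### 3.3 Probing the state

Let $\Psi(x)\triangleq(D^TY\sin\lambda,\ \omega)$. This map is globally Lipschitz, and

$$|x-y|\le C|\Psi(x)-\Psi(y)|\qquad\text{for }x,y\in\mathcal K.\tag{4}$$

Indeed, for $\xi=\lambda_x-\lambda_y$, the angle limits give
$$(D^\dagger\xi)^TD^TY(\sin\lambda_x-\sin\lambda_y)=\xi^TY(\sin\lambda_x-\sin\lambda_y)\ge c|\xi|^2.$$

Fix $\vartheta\in(0,1)$ and $a=(\lambda_a,\omega_a)\in\vartheta\mathcal K$. The *probe of width $w$ from $a$* starts at $a$. Its frequency interpolates linearly the values

$$\omega_a,\ \bar\omega,\ \underline\omega,\ \bar\omega,\ \underline\omega,\ 0\qquad\text{at the times}\qquad 0,\ \tfrac w5,\ \tfrac{2w}5,\ \tfrac{3w}5,\ \tfrac{4w}5,\ w,$$

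after which it slides to $0$.

**Lemma 3.4** *(Probes determine the state).* There are $w_0\in(0,1]$ and $C_*$, depending only on the network, the limits and $\vartheta$, with the following property. For $w\le w_0$, the probe $y$ from any $a\in\vartheta\mathcal K$ is safe and $|\mathcal N(y)|\le C_*/w$. Moreover, let $x$ be a motion on $[0,w]$ and $v=\mathcal N(x)-\mathcal N(y)$.

(i) If $x$ is safe, then $|\Psi(x(0))-\Psi(a)|\le C_*\|v\|/w$.

(ii) If $(1+w^2)\underline\omega\le\omega_x\le(1+w^2)\bar\omega$, then $|\Psi(x(0))-\Psi(a)|\le C_*(w+\|v\|/w)$.

*Proof.* The angles of $y$ move by at most $Cw$ on $[0,w]$, and $|\dot\omega_y|\le C/w$. This proves the first claim.

Let $\delta=0$ in case (i) and $\delta=w^2$ in case (ii). Write $(F,\nu)=\Psi(x)-\Psi(y)$ and $Z=\max_{[0,w]}(|F|+|\nu|)$, so that

$$M\dot\nu=-E\nu-F+v.\tag{5}$$

We have $\nu_i\le C\delta$ when the probe touches the upper limit, and $\nu_i\ge-C\delta$ when it touches the lower one. Hence $|\nu_i|\le C\delta$ at some $s_i\in[w/5,2w/5]$ and at some $s_i'\in[3w/5,4w/5]$. Integrating (5) from $s_i$ gives
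$$\max|\nu|\le C(\delta+wZ+\|v\|).$$
Integrating row $i$ over $[s_i,s_i']$ shows that the mean of $F_i$ on that interval has modulus at most $C(\delta+\|v\|)/w+C\max|\nu|$. Therefore

$$Z\le Cw\big(Z+\max|\dot F|\big)+C(\delta+\|v\|)/w,$$

with $C$ independent of $w$. Now
$$\dot F=D^TY\big(\operatorname{diag}(\cos\lambda_x)D\omega_x-\operatorname{diag}(\cos\lambda_y)D\omega_y\big).$$
Thus $|\dot F|\le CZ$ in case (i), by (4), and $|\dot F|\le C$ in case (ii). For small $w$, the terms $CwZ$ can be absorbed into the left-hand side. ∎

## 4 From nonresonance to competitive closed-loop control

We now prove that nonresonance is sufficient and necessary for competitive control.

### 4.1 A receding horizon controller based on convex problems

Let $I_k=[k\ell,(k+2)\ell]$ for $k\ge0$. Given a reference trajectory $r$, define its *score* at step $k$ by

$$\sigma_k(r)\triangleq\min\big\{\|x-r\|_{1,I_k}^2\ \big|\ x\text{ is a safe motion on }I_k\big\},\tag{6}$$

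with the additional constraint $x(0)=x_0$ if $k=0$. This problem is feasible and has a strongly convex quadratic cost and linear constraints.

At time $k\ell$, the controller selects a free response $r^k$ and computes the corresponding minimizer $x^k$. It follows $x^0$ on $[0,\ell]$. For $k\ge1$, it follows on $[k\ell,(k+1)\ell]$ the splice from $x^{k-1}$ to $x^k$. Following a motion $x$ means applying $u=\mathcal N(x)-p$.

The references are selected in phases, a device from metrical task systems (Borodin et al., 1992). Decrease $\varepsilon$ in Lemma 3.3 so that its conclusion implies $2\|y-r\|_{1,[s,t]}^2\le1$. Let $\mathcal Z\subset\mathcal K$ be a finite set that has a point within distance $\varepsilon$ of each point of $\mathcal K$.

- The first phase starts at step $0$. Its only candidate is the free response from $x_0$.
- A phase starting at step $k_0\ge1$ has as candidates the free responses with $r(k_0\ell)\in\mathcal Z$, in a fixed order.
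- In a phase starting at $k_0$, a candidate is *live* at step $k$ if $\sum_{j=k_0}^{k-1}\sigma_j(r)\le1$.
- The reference $r^k$ is the first live candidate. If none is live, a new phase starts at step $k$.

**Proposition 4.1** *(Competitiveness under nonresonance).* If the network is nonresonant, then for every $P$ this construction is a competitive controller with horizon $2\ell$.

*Proof.* The safety and information requirements hold by construction. Let $s_k=\sigma_k(r^k)$. Since $\mathcal N(r^k)=p$, (2) gives $J_{I_k}(x^k)\le Cs_k$. On $I_{k-1}\cap I_k$, the squared $L^2$ distance between $x^{k-1}$ and $x^k$ is at most $2(s_{k-1}+s_k)$ if the reference is unchanged. It is at most $C$ in any case. Lemma 3.2 yields

$$J(x)\le C\Big(\sum_ks_k+\text{number of reference changes}\Big).\tag{7}$$

The state $r^k(k\ell)$ is bounded by a constant, because it either belongs to $\mathcal K$ or satisfies $\sigma_{k-1}(r^k)\le1$. Hence $\|r^k\|_{1,I_k}\le C$. Comparison with a fixed feasible motion in (6) gives $s_k\le C$. Each candidate is used during at most one run of consecutive steps, and its scores over that run sum to at most $1+C$. Thus each phase contributes at most $C|\mathcal Z|$ to (7).

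Let $y$ be a safe motion from $x_0$ with $J(y)<\infty$. Suppose a phase starts at $k_0$ and the next one starts at $k_1$. We claim that

$$\|u_y\|_{[k_0\ell,(k_1+2)\ell]}>\varepsilon.\tag{8}$$

Some candidate $r$ starts within $\varepsilon$ of $y(k_0\ell)$. If (8) failed, Lemma 3.3 and the feasibility of $y$ in (6) would give

$$\sum_{j=k_0}^{k_1-1}\sigma_j(r)\le2\|y-r\|_{1,[k_0\ell,(k_1+1)\ell]}^2\le1 .$$

Then $r$ would be live at step $k_1$, a contradiction.

The intervals in (8) cover almost every time at most three times. Hence at most $3\|u_y\|^2/\varepsilon^2$ phases end. If $\|u_y\|>\varepsilon$, the total number of phases is at most $4\|u_y\|^2/\varepsilon^2$, and (7) gives $J(x)\le CJ(y)$.

If $\|u_y\|\le\varepsilon$, the first phase never ends. Its candidate $r$ starts at $y(0)$, so Lemma 3.3 gives $\sum_ks_k\le2\|y-r\|_1^2\le C\|u_y\|^2$. Again $J(x)\le CJ(y)$. Taking the infimum over $y$ concludes the proof. ∎

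### 4.2 The obstruction and the characterization

Fix $R>0$ and $\vartheta\in(0,1)$. A *fork* is a pair of safe motions $y^0,y^1$ on a common bounded interval that start at $0$, end at points $a^0,a^1\in\vartheta\mathcal K$, and satisfy $|\dot\omega_{y^0}|\le R$. Its *gap* and *price* are

$$d\triangleq|\Psi(a^0)-\Psi(a^1)|,\qquad \Pi\triangleq\|\mathcal N(y^1)-\mathcal N(y^0)\|^2 .$$

Under the injection $\mathcal N(y^0)$, an operator who decides early can reach either endpoint with effort at most $C\Pi$. A controller that learns late which endpoint is needed must pay an amount of order $d^2$.

**Proposition 4.2** *(Inexpensive forks defeat finite forecasts).* Suppose that, for fixed $R$ and $\vartheta$, there are forks with $d>0$ and $\Pi/d^2$ arbitrarily small. Then the network defeats finite forecasts. If their gaps are all at least some $d_0>0$, it does so strongly.

*Proof.* For the first claim take $w=w_0$. For the second, take $w\le w_0$ with $4C_*w\le d_0$, and let $\delta=w^2$.

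Fix a controller with horizon $H$. We construct the injection together with a safe comparison motion $y$. Initially, $y$ moves from $x_0$ to $0$ with bounded derivative and $p=\mathcal N(y)$. The remaining time is divided into rounds. A round uses one fork and a choice $j\in\{0,1\}$, and has three parts:

1. For a time $H$, set $p=0$ and $y=0$.
2. Set $p=\mathcal N(y^0)$, while $y$ follows $y^j$.
3. Let $y$ follow the probe of width $w$ from $a^j$, and set $p=\mathcal N(y)$.

The motion $y$ ends the round at $0$, having spent at most $C\Pi$. All injections used are bounded by a number $P$ that is independent of $H$ and of the fork.

Suppose the earlier rounds have been fixed. Let $p^j$ be the injection that uses choice $j$ in the present round and vanishes afterwards. Let $x^j,u^j$ be the controller's response, and let $t_1$ be the end of part 2.

The two injections agree up to $t_1$, so $x^0(t_1-H)=x^1(t_1-H)$. By (2) and Grönwall's inequality,

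$$|\Psi(x^0(t_1))-\Psi(x^1(t_1))|\le C_H\|u^0-u^1\|_{[t_1-H,t_1]} .$$

During the probe, Lemma 3.4 applies with $v=u^j$ and bounds $|\Psi(x^j(t_1))-\Psi(a^j)|$. For either claim, the triangle inequality gives

$$d/2\le C_H\big(\|u^0\|_{[t_1-H,t_1+w]}+\|u^1\|_{[t_1-H,t_1+w]}\big).$$

We can therefore choose $j$ so that the controller spends at least $c_Hd^2$ on $[t_1-H,t_1+w]$. Later choices cannot affect this input, because the next round begins with $p=0$ for a time $H$.

Finally, select forks with $\Pi_i\le\eta2^{-i}d_i^2$ for $i\ge1$, and use the $i$th fork in $\lceil d_i^{-2}\rceil$ rounds. The controller spends at least $c_H$ for each $i$, so its effort is infinite. The gaps are bounded, so $J(y)\le C\eta$. Since $\eta$ is arbitrary, the result follows. ∎

**Theorem 4.3** *(Characterization of competitive finite-horizon control).* Under Assumption 2.1, the following statements are equivalent:

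(i) the network is nonresonant;

(ii) for every $P$, there is a competitive controller with horizon $2\ell$;

(iii) for every $P$, there is a competitive controller with some finite horizon.

If they fail, the network defeats finite forecasts.

*Proof.* Proposition 4.1 shows that (i) implies (ii), and (ii) implies (iii). It remains to prove that a resonant network satisfies the hypothesis of Proposition 4.2. Let Definition 2.2 fail for some $R$.

We claim that for every $T\ge4$ there are a safe motion $x$ on $[0,T]$ with $|\dot\omega|\le R$ and a solution of (3) along it with

$$|z(T)|=1,\qquad\max_{[0,T]}|z|\le2.\tag{9}$$

Suppose this fails for some $T$. Take any safe motion on $[s,t]$ with $|\dot\omega|\le R$ and any nonzero solution $z$. Each $\tau\in[s+T,t]$ then has a predecessor $\tau'\in[\tau-T,\tau]$ with $|z(\tau')|>2|z(\tau)|$. Starting at $t$, pass to predecessors until reaching $[s,s+T)$. The process ends because $z$ is bounded, and it takes at least $\lfloor(t-s)/T\rfloor$ steps. Hence

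$$|z(t)|\le2^{-\lfloor(t-s)/T\rfloor}e^{CT}|z(s)|,$$

which contradicts the choice of $R$.

Multiply the motion in (9) by a factor slightly less than one. By continuous dependence, we may assume that $x$ takes values in $\operatorname{int}\mathcal K$, with $|z(T)|=1$ and $|z|\le3$.

Let $y^0$ go from $0$ to $x(1)$, follow $x$ on $[1,T-1]$, and return to $0$, using Lemma 3.1 for the two connections. Then $|\dot\omega_{y^0}|\le C(1+R)$. By the linearity in that lemma, $y^0$ stays in $\operatorname{int}\mathcal K$.

Define a motion $\zeta$ on the same three pieces. It is zero on the first. On the second it equals $\beta\star z$, where $\beta(t)=\chi((t-1)/(T-2))$. On the third it continues as a solution of (3) along $y^0$.

The linearization $\mathcal N'(y^0)\zeta$ vanishes on the first and third pieces. On the second, it equals

$$M\big(\dot\beta\nu+\dot\beta D^\dagger D\nu+\ddot\beta D^\dagger\xi\big)+\dot\beta ED^\dagger\xi ,$$

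whose modulus is at most $C/T$. Thus $\|\mathcal N'(y^0)\zeta\|^2\le C/T$. Since $A$ is bounded, $|z(T-1)|\ge c$. The third piece has fixed duration, so the final value of $\zeta$ also has modulus at least $c$.

For small $\varepsilon>0$, the motions $y^0$ and $y^1=y^0+\varepsilon\zeta$ form a fork with $\vartheta=1/2$ and a rate bound independent of $T$. By (4) and Taylor's formula,

$$d\ge c\varepsilon,\qquad\Pi\le C\varepsilon^2/T+C_T\varepsilon^4 .$$

Choosing $T$ large and then $\varepsilon$ small makes $\Pi/d^2$ arbitrarily small. ∎

**Remark 4.4** *(Nature of the obstruction).* If $\sin\lambda$ is replaced by $\lambda$, the variational equation is time-invariant and exponentially stable. The obstruction is therefore invisible in the linearized model. In the nonlinear model, the infinite effort accumulates over infinite time. A longer horizon may slow this accumulation but cannot make it finite. •

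## 5 Explicit conditions on damping, inertia and limits

Here we relate nonresonance to the network data. Let $\underline\kappa\triangleq\min_iE_i/M_i$ and $\bar\kappa\triangleq\max_iE_i/M_i$.

### 5.1 Incremental stability and near-optimal predictive control

For a line $e$ with positive end $i$ and negative end $j$, let

$$\Lambda_e=[\underline\lambda_e,\bar\lambda_e],\qquad V_e=[\underline\omega_i-\bar\omega_j,\ \bar\omega_i-\underline\omega_j],\qquad h_e=\min_{a\in\Lambda_e}\cos a .$$

Along a safe motion, $\dot\lambda_e\in V_e$. The frequency limits thus bound the relative rate at which any line can stiffen by

$$\rho\triangleq\max_e\ \max_{a\in\Lambda_e,\ a'\in V_e}\frac{-a'\sin a}{h_e}.$$

Our damping test is

$$\rho<2\underline\kappa.\tag{10}$$

For uniform limits, it reads $E_i/M_i>\omega_{\max}\tan\gamma$ at every bus. It involves neither the susceptances nor the size of the network.

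Let $g_e$ be the continuously differentiable function that equals $\sin$ on $\Lambda_e$ and is affine on each side of it. Define $\hat{\mathcal N}$ by replacing $\sin\lambda_e$ with $g_e(\lambda_e)$ in $\mathcal N$. This operator satisfies (2) and agrees with $\mathcal N$ on safe motions.

**Lemma 5.1** *(Frequency limits yield incremental stability).* Under (10), the network is nonresonant. Moreover, there is $\mu>0$ such that, for every safe motion $y$ and every motion $x$, the functions $z=x-y$ and $v=\hat{\mathcal N}(x)-\hat{\mathcal N}(y)$ satisfy

$$|z(t)|^2\le Ce^{-\mu(t-s)}|z(s)|^2+C\int_s^te^{-\mu(t-\tau)}|v(\tau)|^2d\tau,\tag{11}$$

$$\|z\|_{[s,t]}^2\le C\big(|z(s)|^2+\|v\|_{[s,t]}^2\big).\tag{12}$$

*Proof.* Fix $\alpha\in(\rho/2,\underline\kappa)$. Write $z=(\xi,\nu)$, $\lambda=\lambda_y$ and $G_e=g_e(\lambda_e+\xi_e)-g_e(\lambda_e)$, so that $M\dot\nu=-E\nu-D^TYG+v$. Let $\theta\in\mathbb R^n$ be the unique vector with

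$$D\theta=\xi,\qquad\mathbf 1^T(M\nu+E\theta)=0 .$$

It depends linearly on $z$. Since $\dot\theta-\nu$ is a multiple of $\mathbf 1$, we have $\dot\theta^T(M\nu+E\theta)=\nu^T(M\nu+E\theta)$. Define

$$W=\tfrac12\nu^TM\nu+\alpha\theta^TM\nu+\tfrac\alpha2\theta^TE\theta+\sum_eb_e\int_0^{\xi_e}\big(g_e(\lambda_e+a)-g_e(\lambda_e)\big)\,da .$$

The first three terms equal $\frac12(\nu+\alpha\theta)^TM(\nu+\alpha\theta)+\frac\alpha2\theta^T(E-\alpha M)\theta$, and $h_e\le g_e'\le1$. Hence $c|z|^2\le W\le C|z|^2$. Differentiation gives

$$\dot W=-\nu^T(E-\alpha M)\nu-\sum_eb_e\Big[\alpha\xi_eG_e-\dot\lambda_e\big(G_e-g_e'(\lambda_e)\xi_e\big)\Big]+(\nu+\alpha\theta)^Tv .$$

We have $\xi_eG_e\ge h_e\xi_e^2$. The definition of $\rho$ gives $\dot\lambda_eg_e''(a)\le\rho h_e$ for almost every $a\in\mathbb R$. By Taylor's formula, $\dot\lambda_e(G_e-g_e'(\lambda_e)\xi_e)\le\frac12\rho h_e\xi_e^2$. Consequently,

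$$\dot W\le-\nu^T(E-\alpha M)\nu-\big(\alpha-\tfrac\rho2\big)\sum_eb_eh_e\xi_e^2+C|z||v|\le-\mu W+C|v|^2.\tag{13}$$

This proves (11), and integration gives (12).

For a solution of (3), repeat the calculation with $v=0$, $G_e=\xi_e\cos\lambda_e$, and $\frac12\xi_e^2\cos\lambda_e$ in place of the integral in $W$. The square bracket becomes $(\alpha\cos\lambda_e+\frac12\dot\lambda_e\sin\lambda_e)\xi_e^2$, which is at least $(\alpha-\rho/2)h_e\xi_e^2$. Thus (13) holds again, proving nonresonance. ∎

In particular, under (10), any two safe free responses to the same time-varying injection approach each other exponentially.

We now consider MPC without terminal costs, terminal sets or sign constraints on the input. Let $t_k=kH/2$. At time $t_k$, compute a global minimizer $x^k$ of

$$\min\big\{J_{[t_k,t_k+H]}(y)\ \big|\ y\text{ is a safe motion on }[t_k,t_k+H],\ y(t_k)=x(t_k)\big\},\tag{14}$$

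breaking ties by a fixed rule, and follow it until $t_{k+1}$. Multi-step execution and the exchange of trajectory pieces are familiar from economic MPC (Müller and Grüne, 2016). Here Lemma 3.2 makes the exchange errors proportional to the effort.

**Theorem 5.2** *(Near-optimality of nonlinear MPC).* Under Assumption 2.1 and condition (10), there is $\bar H$, depending on the network, the limits, the weights and $P$, such that the following holds for $H>\bar H$.

(i) Problem (14) has a solution at every step, and the closed loop is safe.

(ii) For every injection bounded by $P$,
$$J(x)\le\frac{H+\bar H}{H-\bar H}\,J^*(p).$$

(iii) If $p$ is eventually constant and the uncontrolled system has a corresponding equilibrium $x^\infty\in\operatorname{int}\mathcal K$, then $x(t)\to x^\infty$ and the input vanishes after a finite time.

*Proof.* We take $\bar H\ge2\ell$. The first problem is feasible because $x_0$ is interior. At later steps, the unused half of the previous plan can be spliced to the zero motion. A minimizing sequence is bounded in $\|\cdot\|_1$, so a subsequence converges uniformly with weakly convergent derivatives. The limit is a safe motion, and it is optimal by weak lower semicontinuity. This proves (i).

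For (ii), let $y$ be a safe motion from $x_0$ with $J(y)<\infty$. Write $Q_k=[t_k,t_{k+2}]$ and $\mathcal E_k(I)=\mathcal E_I(x^k,y)$. Splicing from $x^k$ to $y$ on $[t_k,t_k+\ell]$ gives a feasible point of (14). Hence

$$J_{Q_k}(x^k)\le C\mathcal E_k([t_k,t_{k+1}])+J_{Q_k}(y).$$

Some $s\in[t_k,t_k+\ell]$ satisfies $|x^k(s)-y(s)|^2\le\mathcal E_k([t_k,t_{k+1}])/\ell$. Applying (12) from this time, we obtain

$$\mathcal E_k(Q_k)\le C\big(\mathcal E_k([t_k,t_{k+1}])+J_{Q_k}(y)\big).\tag{15}$$

The second half of $Q_k$ contains at least $H/(4\ell)$ nonoverlapping intervals of length $\ell$. One of them, $S_k=[\tau_k,\tau_k+\ell]$, satisfies $\epsilon_k\triangleq\mathcal E_k(S_k)\le4\ell\,\mathcal E_k(Q_k)/H$.

Fix $N$ and let $J_N=J_{[0,t_{N+1}]}(x)$, which is finite. Recall that $x^k=x$ on $[t_k,t_{k+1}]$. Sum (15), and apply (12) to $x$ and $y$ from time $0$. This gives

$$\sum_{k=0}^N\epsilon_k\le\frac CH\big(J_N+J(y)\big).\tag{16}$$

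Next define the excess effort

$$X_k=J_{[0,t_k]}(x)+J_{[t_k,\tau_k]}(x^k)-J_{[0,\tau_k]}(y).$$

At step $k+1$, consider the following feasible plan. It follows $x^k$ until $\tau_k$, splices to $y$ on $S_k$, follows $y$ until $\tau_{k+1}$, splices to $x^{k+1}$ on $S_{k+1}$, and then follows $x^{k+1}$. Optimality of $x^{k+1}$ implies

$$J_{[t_{k+1},\tau_{k+1}]}(x^{k+1})\le J_{[t_{k+1},\tau_k]}(x^k)+J_{[\tau_k,\tau_{k+1}]}(y)+C(\epsilon_k+\epsilon_{k+1}).$$

Equivalently, $X_{k+1}\le X_k+C(\epsilon_k+\epsilon_{k+1})$. At step $0$, the plan that follows $y$ and splices to $x^0$ on $S_0$ gives $X_0\le C\epsilon_0$. Since $\tau_N\ge t_{N+1}$, inequality (16) yields

$$J_N\le J(y)+X_N\le J(y)+\frac{\bar H}H\big(J_N+J(y)\big)$$

for a sufficiently large constant $\bar H$. Rearranging, letting $N\to\infty$ and taking the infimum over $y$ proves (ii).

For (iii), a safe motion can reach $0$ and then be spliced to the constant motion $x^\infty$. Thus $J^*(p)<\infty$, and (ii) gives $u\in L^2$. By (11), $x(t)\to x^\infty$. The same inequality shows that solutions of $\hat{\mathcal N}(r)=p$ starting sufficiently close to $x^\infty$, once $p$ is constant, remain in $\mathcal K$. They are therefore safe free responses, and (14) has optimal value zero for all large $k$. ∎

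**Remark 5.3** *(One convex problem per step).* Problem (14) is nonconvex, and the set $\mathcal Z$ in Section 4.1 can be exponentially large in $n$. Under (10), a bounded ratio can be obtained without either difficulty. In (6), use at every step the single reference defined by $\hat{\mathcal N}(r)=p$ and $r(0)=x_0$. Inequality (7) still holds, now with no reference changes. By (12) and (2), $\sum_k\sigma_k(r)\le2\|y-r\|_1^2\le CJ(y)$ for every safe $y$ starting at $x_0$. The resulting controller is competitive with horizon $2\ell$. •

### 5.2 Resonance in stiff networks

We finally show that (10) cannot be substantially weakened. The mechanism is the classical modulation of an oscillator at twice its natural frequency, here carried out within the safety limits.

Let $L(\lambda)=D^TY\operatorname{diag}(\cos\lambda)D$ and fix $(\lambda^0,0)\in\operatorname{int}\mathcal K$. Let $\Omega^2$ be the largest eigenvalue of $M^{-1}L(\lambda^0)$, and let $\phi$ be an associated eigenvector with $\phi^TM\phi=1$. For $a\in\mathbb R^n$, set

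$$L_1=\frac d{ds}L(\lambda^0+sDa)\Big|_{s=0},\qquad\varrho=\frac{\phi^TL_1\phi}{\Omega^2}.$$

**Proposition 5.4** *(An unstable safe motion).* Let $q\in(0,1)$, and suppose that both $a$ and $-\frac{1-q}qa$ satisfy the frequency limits. Assume that

$$\varrho\,\frac{\sin\pi q}{\pi q}>2\phi^TE\phi.\tag{17}$$

Then, for all sufficiently small $\varepsilon>0$, the network with susceptance matrix $Y/\varepsilon^2$ is resonant and strongly defeats finite forecasts.

*Proof.* Let $\langle\cdot\rangle$ denote the mean over $[-\pi,\pi]$. Consider the function equal to $-(1-q)/q$ on $(-\pi q,\pi q)$ and to $1$ elsewhere. It has mean zero, and its product with $\cos$ has mean $-\sin(\pi q)/(\pi q)$.

Smooth its periodic extension with an even nonnegative kernel, multiply by a factor slightly below one, and integrate from $0$. This gives a smooth, odd, $2\pi$-periodic function $f$ with $-(1-q)/q<f'<1$. The number $\beta=-\langle f\sin\rangle=-\langle f'\cos\rangle$ can be made arbitrarily close to $\sin(\pi q)/(\pi q)$. By (17), we may assume $\beta\varrho>2\phi^TE\phi$.

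For small $\varepsilon$, the periodic motion $x$ given by

$$\lambda(t)=\lambda^0+\frac\varepsilon{2\Omega}f\Big(\frac{2\Omega t}\varepsilon\Big)Da,\qquad\omega(t)=f'\Big(\frac{2\Omega t}\varepsilon\Big)a$$

lies in $\operatorname{int}\mathcal K$. In its variational equation, put $\xi=D\theta$, $\nu=\dot\theta$ and $s=t/\varepsilon$. With primes on $\theta$ denoting derivatives in $s$, we obtain

$$M\theta''+\varepsilon E\theta'+\Big(L(\lambda^0)+\frac\varepsilon{2\Omega}f(2\Omega s)L_1+O(\varepsilon^2)\Big)\theta=0 .$$

The coefficients have period $\pi/\Omega$ and are analytic in $\varepsilon$. At $\varepsilon=0$, the Floquet multipliers are $e^{\pm\mathrm i\pi\Omega_j/\Omega}$, where $0\le\Omega_j\le\Omega$ are the natural frequencies. The multiplier $-1$ is therefore semisimple and comes only from the modes with $\Omega_j=\Omega$.

Let the columns of $\Phi$ be an $M$-orthonormal basis of these modes, and write the corresponding solutions as $\Phi(a_1\cos\Omega s+a_2\sin\Omega s)$. Apply variation of constants and use $\langle f\rangle=\langle f\cos\rangle=0$. To first order, the changes of $a_1$ and $a_2$ over one period are $\frac{\varepsilon\pi}\Omega B_-a_1$ and $\frac{\varepsilon\pi}\Omega B_+a_2$, where

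$$B_\pm=-\frac12\Phi^TE\Phi\pm\frac\beta{4\Omega^2}\Phi^TL_1\Phi .$$

The symmetric matrix $B_+$ has a positive eigenvalue $\mu_+$, because its Rayleigh quotient at the coordinates of $\phi$ is $\beta\varrho/4-\phi^TE\phi/2>0$.

For an analytic matrix family, the first-order corrections to a semisimple eigenvalue are the eigenvalues of the derivative compressed by the spectral projection (Kato, 1995, Chapter II, Theorem 2.3). There is consequently a multiplier $-(1+\varepsilon\pi\mu_+/\Omega+o(\varepsilon))$, whose modulus exceeds one for small $\varepsilon$. Passing from $\theta$ to $(\xi,\nu)$ removes only the constant solutions proportional to $\mathbf 1$. Thus (3) has an exponentially growing solution, and the network is resonant.

Fix such an $\varepsilon$, and from now on use the network with susceptances $Y/\varepsilon^2$. A fixed point of a smooth map is unstable if the derivative there has an eigenvalue outside the unit circle. Apply this to the period map of (1) with $p=\mathcal N(x)$ and $u=0$. For every sufficiently small $d_1>0$, there are free responses $r$ starting arbitrarily close to $x(0)$ such that $|r-x|$ reaches $d_1$ at a first time $T>1$.

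Fix $d_1$ so small that the closed $d_1$-neighborhood of the orbit lies in $\vartheta\mathcal K$ for some $\vartheta<1$. Use Lemma 3.1 to connect $0$ to $x(1)$ and to $r(1)$, and then follow $x$ and $r$ until $T$. This is a fork whose gap is at least $cd_1$, by (4). Its price is incurred only on the connecting piece, so it is at most $C\|r-x\|_{1,[0,1]}^2$. This is arbitrarily small, and Proposition 4.2 applies. ∎

**Theorem 5.5** *(Failure of every finite horizon).* Under Assumption 2.1, consider uniform limits and suppose that either

(i) the graph is bipartite, for instance radial, and $\omega_{\max}\tan\gamma>\frac\pi2\bar\kappa$; or

(ii) the graph is arbitrary and $\omega_{\max}\gamma\ge40\bar\kappa$.

Then, after multiplying the susceptances by any sufficiently large common factor, the network is resonant and strongly defeats finite forecasts. Moreover, for every $\Gamma>2$, some two-bus network with asymmetric limits and $\rho=\Gamma\underline\kappa$ has these two properties. Hence the constant $2$ in (10) is optimal.

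*Proof.* We have $\phi^TE\phi\le\bar\kappa$. With $q=1/2$, it therefore suffices to obtain $\varrho>\pi\bar\kappa$.

For (i), let $\varsigma\in\{-1,1\}^n$ take opposite values at the ends of every line. Choose $\lambda^0=\frac{\gamma'}2D\varsigma$ with $0<\gamma'<\gamma$, and $a=-\omega_{\max}\varsigma$. Then
$$L(\lambda^0+sDa)=\cos(\gamma'-2\omega_{\max}s)L(0),$$
so $\varrho=2\omega_{\max}\tan\gamma'$. This exceeds $\pi\bar\kappa$ when $\gamma'$ is close to $\gamma$.

For (ii), we use a recoloring argument in the manner of Lovász (1966). Choose $\varsigma\in\{-1,0,1\}^n$ to minimize the total susceptance of the lines whose ends have equal values, and let $L_=$ be their Laplacian. These lines carry at most one third of the total susceptance $d_i$ at each bus $i$, since otherwise changing $\varsigma_i$ would lower the total.

Let $\Omega^2(s)$ be the largest eigenvalue of $M^{-1}L(sD\varsigma)$ for $0\le s\le\gamma/2$. Since $\Omega^2(0)\ge d_i/M_i$ for every $i$,

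$$L_=\preceq\tfrac23\operatorname{diag}(d_i)\preceq\tfrac23\Omega^2(0)M .$$

With $h=\cos(\gamma/2)$, we have $L(\frac\gamma2D\varsigma)\preceq hL(0)+(1-h)L_=$. Hence

$$\Omega^2(\gamma/2)\le\Big(1-\frac{1-h}3\Big)\Omega^2(0).$$

The function $\log\Omega^2$ is Lipschitz. It thus has a point of differentiability $s_0\in(0,\gamma/2)$ at which

$$-\frac d{ds}\log\Omega^2(s_0)\ge\frac{2(1-\cos(\gamma/2))}{3\gamma}\ge0.079\,\gamma ,$$

where the last step uses $\gamma<\pi/2$. The Rayleigh quotient of any top eigenvector at $s_0$ touches $\Omega^2$ from below there, so the two have the same derivative. Taking $\lambda^0=s_0D\varsigma$ and $a=-\omega_{\max}\varsigma$ gives $\varrho\ge0.079\,\omega_{\max}\gamma\ge3.16\,\bar\kappa>\pi\bar\kappa$.

For the last claim, take two buses with $M_i=1$, $E_i=2/\Gamma$ and $D=(1,\,-1)$. Impose

$$\omega_1\in\Big[-1,\frac{1-q}q\Big],\qquad\omega_2\in\Big[-\frac{1-q}q,1\Big],\qquad\lambda\in\Big[-q^2,\frac\pi4\Big].$$

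For small $q$, we have $\rho=2=\Gamma\underline\kappa$. With $a=(-1,1)^T$, we get $\varrho=2\tan\lambda^0$. As $\lambda^0\to\pi/4$ and $q\to0$, the left-hand side of (17) tends to $2$, while the right-hand side is $4/\Gamma<2$. Proposition 5.4 completes the proof. ∎

**Remark 5.6** *(Size of the thresholds).* Take the band of $\pm0.2$ Hz used by Zhang and Cortés (2021), and $\gamma=30^\circ$. Condition (10) holds if every $E_i/M_i\ge0.73\ \mathrm s^{-1}$. Sufficiently stiff radial networks are resonant if every $E_i/M_i\le0.46\ \mathrm s^{-1}$. A machine with inertia constant $5$ s and per-unit damping $2$ has ratio $0.2\ \mathrm s^{-1}$, and an instantaneous $5\%$ droop raises it to $2.2\ \mathrm s^{-1}$. Ordinary damping values thus lie on both sides of the thresholds. We have not quantified the stiffness required in Theorem 5.5. •

## 6 Conclusions

For lossless, fully actuated swing networks with positive inertia and exact forecasts, we have shown that finite-horizon control can compete with complete foresight, for every injection bound, exactly when the network is nonresonant. An explicit damping test excludes resonance and makes globally solved multi-step MPC asymptotically optimal. In sufficiently stiff and lightly damped networks, no finite horizon is competitive, even if the controller may ignore the angle limits and slightly exceed the frequency limits.

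Three questions remain open. We do not know the best constant in the damping test for uniform limits. We also do not know whether the optimal ratio tends to one on every nonresonant network. Finally, our controllers are centralized and unsaturated, and the corresponding theory for regional information, actuator limits and forecast errors remains to be developed.
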